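# A One-Derivative Proof of the Mirror Descent Bound for a Multi-Armed Bandit Governed by a Stationary Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazin and Miller obtained a finite-horizon bound on the mean losses of a mirror descent algorithm for a multi-armed bandit governed by an observable, stationary, ergodic finite Markov chain. The losses are nonnegative and independent of the past, with time-invariant means and bounded second moments. We give a short, self-contained proof of their theorem, with the same algorithm, assumptions and constant. We differentiate the update once with respect to the observed loss, and apply the resulting identity first to the played arm and then to the best arm. The proof uses no convex duality, no inequalities approximating the exponential or the logarithm, and no separate calculation of the moments of the stochastic gradient.

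## I. Introduction

In congestion control and resource allocation, the cost of a decision often depends on an environment that the controller can observe but cannot influence. Nazin and Miller [1] model this situation by a bandit with $N$ arms whose unknown mean losses depend on the state of a Markov chain. Suppose that the chain is stationary and ergodic, with state probabilities $q_i$. Suppose also that the losses are nonnegative and independent of the past, with fixed means and second moments at most $\sigma^2$. Their theorem bounds the excess mean loss at horizon $T$ by $\sigma\sqrt{2N\ln N/T}\,\sum_i\sqrt{q_i}$.

Their algorithm runs one copy of the loss version of Exp3 [2] in each state. For bounded losses this construction is treated in [3, Sections 3.1 and 4.1]. The proof in [1] estimates a log-partition function and then applies its duality with the entropy.

It is known that duality can be avoided by following the logarithm of the best arm's probability. This is the relative entropy method of [4], and [5, Proposition A.4] is a recent instance for bandits. It gives the simplest earlier proof known to us. To reach the constant of [1], that proof combines the update identity and a telescoping sum with four further facts:

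1. the inequality $\ln v\le v-1$, applied to the normalizing factor;
2. the inequality $e^{-y}\le 1-y+y^2/2$ for $y\ge0$;
3. the unbiasedness of the stochastic gradient;
4. a bound on the weighted second moment of that gradient.

In this article the update identity is written in differential form, with the observed loss as the variable. Facts 1 and 2 then become unnecessary, because the identity bounds its own error term: it shows that *at temperature $\beta$, a loss $s$ lowers the probability of the played arm by at most $s/\beta$.* The identity also carries the sampling probability as a factor. Summing over the arms therefore gives the required expectation directly, and this one sum replaces facts 3 and 4. Since the earlier proof is already short, the saving lies in the number of ingredients more than in the number of lines.

The individual ideas have precedents. The Lyapunov function and the telescoping sum are those of [4]. Continuous-time interpolation of exponential weights appears in [6], [7]. The bound on the fall of a probability is a known stability property of Exp3, used for delayed feedback in [8]. The closest technique is that of Abernethy, Lee and Tewari [9], who also move along the played coordinate and use the monotonicity of its probability. They split the regret into three penalties and estimate a Bregman divergence by a double integral of a Hessian. Our contribution is to obtain the whole theorem from a single first-order identity. No result of these works is used in the proof.

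Section II describes the model, and Section III states the theorem. The algorithm is recalled in Section IV, and one step of it is evaluated in Section V. Section VI concludes. The complete proof is in the Appendix.

**Notation.** We write $e_N(\ell)$ for the $\ell$-th unit vector of $\mathbb R^N$ and $\delta_{k\ell}$ for the Kronecker symbol. A matrix $d$ has rows $d^{(i)}$ and entries $d^{(i\ell)}$.

## II. Statement of Problem

### A. Preliminaries

The model is that of [1], with states and arms identified with their indices. A homogeneous Markov chain $(z_t)$ moves on $\{1,\dots,K\}$, and the control does not affect its transitions. In round $t=1,2,\dots$ the controller observes $z_t$ and selects an arm $u_t\in\{1,\dots,N\}$, where $N\ge2$. It then observes the loss $\xi_t\triangleq\xi_t(z_t,u_t)$, which is one entry of a random array $\{\xi_t(i,\ell)\}$. The time-mean loss is

$$\Phi_T\triangleq\frac1T\sum_{t=1}^T\xi_t .$$

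We make the following assumptions.

**A1.** For every $t$, the array $\{\xi_t(i,\ell)\}$ is independent of the collection formed by all earlier arrays and by $z_r,u_r$ for $r\le t$.

**A2.** Each $\xi_t(i,\ell)$ is nonnegative a.s., and its unknown mean $a_{i\ell}$ does not depend on $t$.

**A3.** There is a finite $\sigma>0$ such that $\mathbb E\,\xi_t^2(i,\ell)\le\sigma^2$ for all $t,i,\ell$.

**A4.** The states form a single ergodic class. We denote their stationary probabilities by $q_i>0$.

**A5.** The chain starts from its stationary distribution, so that $\mathbb P\{z_t=i\}=q_i$ for all $t$.

*Remark 1:* In [1] the loss caused by $(z_t,u_t)$ has index $t$ in the model and index $t+1$ in the algorithm, which starts at time $0$. We use the first convention throughout. In both, $\Phi_T$ is the average of the first $T$ losses. □

### B. Control strategies

Let $\mathscr F_t$ be the $\sigma$-algebra generated by $z_r,u_r,\xi_r$ for $r\le t$. A randomized strategy is a sequence of $\mathscr F_t$-measurable stochastic $K\times N$ matrices $d_t$, $t\ge0$, which determine the controls through

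$$\mathbb P\{u_t=\ell\mid \mathscr F_{t-1},\,z_t=i\}=d_{t-1}^{(i\ell)} .\tag{1}$$

A constant strategy $d$ has mean loss $A(d)=\sum_i q_i\sum_\ell a_{i\ell}\,d^{(i\ell)}$. For each state $i$, fix an arm $\ell_i^*$ that minimizes $a_{i\ell}$. Then

$$A_{\min}\triangleq\min_d A(d)=\sum_{i=1}^K q_i\,a_{i\ell_i^*}.\tag{2}$$

## III. Main Results

**Theorem 1** (Nazin and Miller [1]). *Assume A1–A5 and fix a horizon $T\ge1$. The strategy of Section IV with temperatures*

$$\beta_i=\sigma\sqrt{\frac{TNq_i}{2\ln N}},\qquad i=1,\dots,K,\tag{3}$$

*satisfies*

$$\mathbb E\,\Phi_T-A_{\min}\le\sigma\sqrt{\frac{2N\ln N}{T}}\;\sum_{i=1}^K\sqrt{q_i}.\tag{4}$$

*Remark 2:* Under the same assumptions, the proof shows that arbitrary temperatures $\beta_i>0$ give

$$\mathbb E\,\Phi_T-A_{\min}\le\sum_{i=1}^K\left(\frac{\beta_i\ln N}{T}+\frac{N\sigma^2q_i}{2\beta_i}\right).\tag{5}$$

The choice $\beta_i\equiv\sigma\sqrt{TN/(2K\ln N)}$ requires no knowledge of $q$. It turns (5) into the robust bound $\sigma\sqrt{2KN\ln N/T}$ of [1, Remark 4]. □

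## IV. Definition of the Randomized Strategy

For $\beta>0$ and $\zeta\in\mathbb R^N$, the Gibbs distribution $G_\beta(\zeta)$ has the strictly positive entries

$$[G_\beta(\zeta)]_k=\frac{e^{-\zeta_k/\beta}}{\sum_{j=1}^N e^{-\zeta_j/\beta}},\qquad k=1,\dots,N.\tag{6}$$

The algorithm of [1] stores a $K\times N$ matrix $\zeta_t$ and uses the rows $d_t^{(i)}=G_{\beta_i}(\zeta_t^{(i)})$.

1) Start from $\zeta_0=0$, so that every entry of $d_0$ equals $1/N$.

2) In round $t=1,\dots,T$:

   a) observe the state $i=z_t$, draw the arm $\ell=u_t$ from $d_{t-1}^{(i)}$, and observe $\xi_t$;

   b) leave all rows other than the $i$-th unchanged, and set

$$\zeta_t^{(i)}=\zeta_{t-1}^{(i)}+\frac{\xi_t}{d_{t-1}^{(i\ell)}}\,e_N(\ell).\tag{7}$$

## V. Numerical Example

The example in [1] has $K=7$, $N=5$, $q_i=1/7$, $\sigma=1$ and $T=10^4$, so all temperatures equal $\beta\approx47.107$. If the first loss is $1$, the probability of the played arm falls from $0.2$ to

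$$\frac{e^{-5/\beta}}{4+e^{-5/\beta}}\approx0.1836 .$$

The linear estimate (10) in the Appendix gives the lower bound $0.2-1/\beta\approx0.1788$. For this arm, the error term in the proof is the area $1/(2\beta)\approx0.0106$ of the triangle under the line $s/\beta$, $0\le s\le1$. Five such triangles, one per arm, make up half of the bound (4), which is about $0.106$ here. The initial value of the Lyapunov function supplies the other half.

## VI. Conclusions

Under A1–A5, the bound of [1] follows from one derivative of the Gibbs distribution. For the played arm, this derivative limits how fast a probability can fall. For the best arm, it converts excess loss into growth of a log-probability, which starts at $-\ln N$ and never exceeds $0$. The Markov chain enters only through the equalities $\mathbb P\{z_t=i\}=q_i$.

## Appendix

### A. Gibbs distribution

Let the current row be $p=G_\beta(\zeta)$, and let arm $\ell$ be played. By (7), a loss $s\ge0$ produces the new row

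$$g(s)=G_\beta\Big(\zeta+\frac{s}{p_\ell}\,e_N(\ell)\Big),\qquad g(0)=p .\tag{8}$$

Differentiating the logarithm of (6) gives, for every arm $k$,

$$\beta p_\ell\,\frac{g_k'(s)}{g_k(s)}=g_\ell(s)-\delta_{k\ell}.\tag{9}$$

Take $k=\ell$. The right side is nonpositive, so $g_\ell(s)\le p_\ell$. Hence $\beta g_\ell'=-(g_\ell/p_\ell)(1-g_\ell)\ge-1$, and

$$g_\ell(s)\ge p_\ell-s/\beta .\tag{10}$$

Now take any $k$, integrate (9) from $0$ to $x\ge0$, and use (10):

$$p_\ell\cdot\beta\ln\frac{g_k(x)}{p_k}=\int_0^x\big(g_\ell(s)-\delta_{k\ell}\big)\,ds\;\ge\;p_\ell\,x-\delta_{k\ell}\,x-\frac{x^2}{2\beta}.\tag{11}$$

### B. Proof of Theorem 1

Put

$$H_t\triangleq-\sum_{i=1}^K\beta_i\ln d_t^{(i\ell_i^*)},\qquad\text{so that}\qquad H_t\ge0,\quad H_0=\ln N\sum_{i=1}^K\beta_i .$$

Condition on $\mathscr F_{t-1}$ and on $z_t=i$, and write $\mathbb E'$ for this conditional expectation. Use (11) with $p=d_{t-1}^{(i)}$, $\beta=\beta_i$ and $k=\ell_i^*$. Only row $i$ changes in this round. The left side of (11) is therefore $p_\ell$ times the value of $H_{t-1}-H_t$ when arm $\ell$ is played and the loss is $x$.

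By (1) and A1, arm $\ell$ is played with probability $p_\ell$, and the loss then has the law of $\xi_t(i,\ell)$. Average (11) over $x$ with this law, and sum over $\ell$. All terms are integrable, by A3 and because the integrand in (11) lies in $[-1,1]$. By A2 and A3,

$$\mathbb E'(H_{t-1}-H_t)\;\ge\;\mathbb E'\xi_t-a_{i\ell_i^*}-\frac{N\sigma^2}{2\beta_i}.$$

Take full expectations, using $\mathbb P\{z_t=i\}=q_i$ and (2), and sum over $t=1,\dots,T$:

$$\ln N\sum_{i=1}^K\beta_i\;\ge\;H_0-\mathbb E H_T\;\ge\;T\left(\mathbb E\,\Phi_T-A_{\min}-\sum_{i=1}^K\frac{N\sigma^2q_i}{2\beta_i}\right).$$

This is (5). With the temperatures (3), both terms in the $i$-th summand of (5) equal $\sigma\sqrt{Nq_i\ln N/(2T)}$, and (4) follows. ∎
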